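# When noise can replace bounded cardinality: additive approximation of limited memory influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory influence diagrams have fully polynomial approximation schemes when both treewidth and variable cardinality are bounded. We determine when the bound on the cardinality of state variables can be removed, for additive error and boundedly many policies per action variable. Our main result is a fully polynomial scheme for diagrams of linear growth, which include all time-sliced diagrams with boundedly many variables per slice. State variables may have any cardinality, provided that each conveys only boundedly many messages about its parents at some fixed error probability. No mixing, low rank or continuity is assumed. Under the Exponential Time Hypothesis, we then classify the diagrams built from any prescribed set of channels. On chains, this noise condition is necessary and sufficient for a fully polynomial scheme. On polytrees with bounded in-degree and one value node, the criterion is bounded rank. At any fixed treewidth of six or more, it is bounded cardinality, unless all channels ignore their inputs.

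*Keywords:* Influence diagrams; Approximation schemes; Channel capacity; Covering numbers; Computational complexity

## 1. Introduction

A limited memory influence diagram (LIMID) describes a decision problem in which each action may depend only on a prescribed set of observations [10]. The model covers teams of agents, controllers with finite memory, and planning without observations.

Two parameters govern the known guarantees for solving LIMIDs: the treewidth $w$ and the largest variable cardinality $c$. Mauá, de Campos and Zaffalon gave fully polynomial-time approximation schemes (FPTASs) when both are bounded, and proved inapproximability when cardinality is not [13,14]. Mauá and Cozman [12] obtained an additive scheme by placing the tables generated during variable elimination into the cells of a grid. Its running time has an exponent of order $c^w$, and in their experiments the quality of the pruning deteriorated beyond about 15 values per variable. They suggested greedy clustering as an improvement on the grid. This leaves a basic question: does the difficulty come from the number of values that a variable takes, or from the amount of information that it carries? The two are far apart for a finely discretized quantity subject to noise.

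Related questions have been studied for partially observable Markov decision processes. Hsu, Lee and Rong [8] showed that planning is efficient if the reachable beliefs have a small cover, which leaves the task of proving that such a cover exists. Many other guarantees use assumptions under which the remote past is forgotten [3,6,15]. Dobson, Jog and Shiu [5] avoid forgetting by splitting an informative observation channel into a mixture, and obtain quasi-polynomial time. These results concern agents with perfect recall. We assume neither forgetting nor informative observations.

We define the *effective cardinality* of a variable as the number of messages that its parents can send through it with a given small error probability. We prove that greedy clustering is an additive FPTAS when effective cardinalities are bounded, each action variable has boundedly many policies, and the balls of the graph grow at most linearly with their radius (Sections 4 and 5). The number of retained tables has a bound that does not depend on the cardinalities of the state variables. The reason is that eliminating a few layers of the diagram acts as a strict contraction plus a map of bounded rank.

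We also prove matching negative results under the Exponential Time Hypothesis (Section 3). Fix any set of channels from which the conditional probabilities are built, and a bound of at least two on the number of policies per action variable. The classification is then as follows.

| Diagrams | An additive FPTAS exists exactly when the channels have |
|---|---|
| Chain-like, or of growth at most a fixed $g\ge5$ | bounded effective cardinality |
| Polytrees with one value node and in-degree at most a fixed $\Delta\ge2$ | bounded rank |
| Treewidth at most a fixed $w\ge6$, if some channel has two distinct rows | bounded cardinality |

The algorithm in the last row is known [12,13], and the one in the middle row is an easy variant. The first row is the main algorithmic contribution. We further show that its growth assumption cannot be relaxed to any superlinear bound. Finally, for bounded treewidth, degree, number of policies and Shannon capacity, we give a subexponential time bound that is tight under the same hypothesis (Section 5.3).

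## 2. Limited memory influence diagrams

A LIMID $\mathcal L$ is a directed acyclic graph whose $n$ nodes are state variables, action variables and value nodes. Value nodes have no children. We write $\mathcal P_X$ for the parents of $X$ and $F_X=\{X\}\cup\mathcal P_X$ for its family. A state variable $S$ has a conditional probability table (CPT) $P(S|\mathcal P_S)$. A value node $V$ has a utility function $U_V(\mathcal P_V)$ with values in $[0,1]$, and $U=\sum_VU_V$. Domains are finite, numbers are rational, and domains and tables are listed explicitly. The length of the encoding is $|\mathcal L|$.

A policy for an action variable maps configurations of its parents to its values. A strategy $\delta$ chooses one policy for each action variable and has expected utility $E(U|\delta)$. Throughout, $a\ge2$ is an upper bound on the number of policies of any one action variable. Thus $a$ is bounded when actions and their observations are small, however large the unobserved variables are. We study the following problem.

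**Additive Maximum Expected Utility**
*Input:* A LIMID $\mathcal L$ and a rational $0<\epsilon\le1/2$
*Output:* An $\epsilon$-optimal strategy, that is, $\delta$ with $E(U|\delta)\ge\max_{\delta'}E(U|\delta')-\epsilon$

An *additive FPTAS* solves this problem deterministically in time polynomial in $|\mathcal L|$ and $1/\epsilon$.

Treewidth, degree and distance refer to the moral graph, in which every family, including that of a value node, is a clique. A LIMID has *growth at most* $g$ if every ball of integer radius $R\ge1$ contains at most $gR$ nodes. We take $g$ to be an integer. Campbell et al. proved that a graph of growth at most $g$ has treewidth at most $49g^2+30g$ [2, Theorem 1].

A diagram whose nodes form slices of size at most $s$, with arcs only within a slice or into the next one, has growth at most $3s$. This covers finite-horizon planning for a fixed number of agents with time-dependent finite-state controllers. A *chain-like* LIMID, as in [12], consists of a path $S_0\to\dots\to S_q\to V$ and parentless actions $D_i\to S_i$ for $1\le i\le q$. It has growth at most 5.

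### 2.1. Noise models

A *channel* is a rational stochastic matrix $W(y|x)$, with a row for each input $x$ and a column for each output $y$. A CPT is a channel whose inputs are the configurations of the parents.

**Definition 1.** A *noise model* is a set $\mathcal W$ of channels without zero columns. A LIMID is *over* $\mathcal W$ if, for every state variable $S$, there is a $W\in\mathcal W$ such that all conditional distributions of $S$ are mixtures of rows of $W$.

The parents may therefore choose the input of $W$ by an arbitrary randomized rule. The *cardinality* of $W$ is its number of columns. Its *capacity* is the largest mutual information, in bits, between input and output.

**Definition 2.** For $0<\eta<1$, the *effective cardinality* $m_\eta(W)$ is the largest number of pairwise disjoint sets of outputs, each of which has probability at least $1-\eta$ under some row of $W$. A noise model has *bounded effective cardinality* if $\sup_{W\in\mathcal W}m_\eta(W)<\infty$ for some $\eta$.

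Replacing the rows by mixtures of rows does not increase effective cardinality, rank or capacity. For $\eta<1/2$ we have $m_\eta(W)\le\operatorname{rank}W$, since the probabilities of the chosen sets under their rows form a strictly diagonally dominant matrix. Bounded capacity also implies bounded effective cardinality, by Fano's inequality.

**Example 1.** Fix an integer $K\ge2$ and let $c$ be any multiple of $K$. Take as rows all uniform distributions on sets of at least $c/K$ out of $c$ values. This channel has rank $c$, but $m_\eta\le K/(1-\eta)$. It allows any dynamics on a fine grid, followed by uniform noise covering a fixed fraction of the grid. A chain over it need not mix: it can remain forever in any one of $K$ disjoint blocks.

**Example 2.** An *erasure channel* outputs its input with probability $1/2$, and a special symbol otherwise. These channels have unbounded capacity, yet $m_\eta=1$ for $\eta<1/2$.

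## 3. The complexity of additive approximation

By the sparsification lemma [9], the Exponential Time Hypothesis (ETH) implies that, for some $s_0>0$, satisfiability of 3-CNF formulas with $t$ clauses cannot be decided in time $O(2^{s_0t})$. The reductions in this section share one encoding and one construction.

Fix an integer $k\ge4$. For each clause, with literal values $l_1,l_2,l_3\in\{0,1\}$, introduce two Boolean slack variables $y,y'$ and form the residual $l_1+l_2+l_3+y+y'-3$. It can be made zero exactly when the clause is satisfied. Divide the clauses into $k$ groups of size at most $\lceil t/k\rceil$. Within each group, add the residuals with weights $1,4,4^2,\dots$. Residuals have absolute value at most 3, so this sum vanishes only if all of them do.

The $k$ sums are affine in the $q\le5t$ original and slack variables. We can therefore compute vectors $v_i(0),v_i(1)\in\mathbb Z^k$ such that the formula is satisfiable if and only if

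$$v(d):=\sum_{i=1}^qv_i(d_i)=0\quad\text{for some }d\in\{0,1\}^q .$$

Moreover, $\Gamma:=1+\max_{i,b}\|v_i(b)\|_1\le t^{O(1)}4^{t/k}$.

We will build, in polynomial time, a LIMID with actions $d_1,\dots,d_q$ in which every $\epsilon$-optimal strategy has $v(d)=0$ if the formula is satisfiable. The accuracy will satisfy

$$1/\epsilon\le t^{O(1)}\,2^{O(t/k)}.\tag{1}$$

Polynomial factors may depend on $k$, but the constant in the last exponent is absolute. If this can be done within one class of diagrams for arbitrarily large fixed $k$, an additive FPTAS for that class contradicts ETH. Each $k$ uses at most two fixed channels, so no computability assumption on $\mathcal W$ is needed.

Say that $W$ *carries $j$ coordinates with gain $\gamma$*, where $0<\gamma\le1$ is rational, if there is a map $\zeta$ from outputs to rational points of $[-1,1]^j$ such that every point of $[-\gamma,\gamma]^j$ is the mean of $\zeta$ under some mixture of rows.

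**Lemma 1.** *A channel $W$ carries $j$ coordinates*

(a) *with some positive gain, if its rank exceeds $j$;*

(b) *with gain $1-2\eta$, if $\eta<1/2$ is rational and $m_\eta(W)\ge2^j$;*

(c) *with gain $1/2$, if it is an erasure channel with $2^j$ inputs.*

**Proof.** (a) The means of $\zeta$ under $j+1$ linearly independent rows can be prescribed arbitrarily. Make them the vertices of a rational simplex with the origin in its interior, and then scale $\zeta$ into $[-1,1]^j$.

(b) Label $2^j$ of the disjoint sets by the sign vectors $\sigma\in\{-1,1\}^j$. Let $\zeta=\sigma$ on the set labeled $\sigma$, and $\zeta=0$ elsewhere. The row associated with $\sigma$ has a mean $z^\sigma$ with $\sigma_iz^\sigma_i\ge1-2\eta$ for all $i$. Hence $\max_\sigma\langle u,z^\sigma\rangle\ge(1-2\eta)\|u\|_1$ for every $u$. By the separation theorem, the convex hull of the $z^\sigma$ contains the required cube.

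(c) Label the inputs by the sign vectors, and the erasure symbol by zero. □

Suppose that $W$ carries $k+1$ coordinates with gain $\gamma$. For any rational map $\Psi$ from parent configurations to $[-\gamma,\gamma]^{k+1}$, linear programming gives a CPT over $\{W\}$ with $E(\zeta(S)|\mathcal P_S)=\Psi(\mathcal P_S)$. Say that $S$ *holds* $\ell\in\mathbb R^k$ under a strategy if $\zeta(S)$ has mean $(\ell,\|\ell\|_2^2)$. Write $(z,y)$ and $(z',y')$ for the values of $\zeta$ at the parents. Fix a rational $0<\lambda<\gamma$ and put $\kappa=\gamma/(2k+2)$. We use three kinds of state variable.

- A *source* has no parents and holds $0$.
- A *step* has one state parent and possibly one parentless binary action parent, which selects a vector $u$ with $3\|u\|_1\le\gamma-\lambda$. Without an action parent, $u=0$. It uses
$$\Psi=\big(\lambda z+u,\ \lambda^2y+2\lambda\langle u,z\rangle+\|u\|_2^2\big).$$
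If its state parent holds $\ell$, it holds $\lambda\ell+u$.
- A *merge* has two independent state parents and uses
$$\Psi=\big(\kappa(z+z'),\ \kappa^2(y+y'+2\langle z,z'\rangle)\big).$$
If its parents hold $\ell$ and $\ell'$, it holds $\kappa(\ell+\ell')$.

The coordinates of these two maps are bounded by $\lambda+3\|u\|_1$ and $(2k+2)\kappa$, respectively, and so by $\gamma$. The claims about what is held follow by taking expectations.

For integers $h,s\ge0$, define a polytree $\mathcal L(h,s)$ as follows. Divide the $q$ Boolean variables into $2^h$ blocks of length $p=\lceil q/2^h\rceil$, padding with variables whose vectors are zero. For each block, build a source followed by $p$ steps. If the $j$th variable of the block is $d_i$, the $j$th step uses

$$u=\lambda^j\,\frac{\gamma-\lambda}{3\Gamma}\,v_i(d_i).$$

Join the ends of these chains by a complete binary tree of merges of height $h$, following each merge by $s$ steps without actions. By induction, the last variable holds $\alpha v(d)$, where

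$$\alpha=\frac{\gamma-\lambda}{3\Gamma}\,\lambda^p(\kappa\lambda^s)^h.$$

Attach to it a value node with utility $(1-y)/2$. Then

$$E(U|d)=\tfrac12\big(1-\alpha^2\|v(d)\|_2^2\big).\tag{2}$$

Since $v(d)$ is integral, $\epsilon=\alpha^2/3$ is accurate enough.

**Theorem 1.** *Assume ETH. In each of the following cases there is no additive FPTAS for LIMIDs over $\mathcal W$, even with parentless binary actions and one value node.*

(i) *The diagrams are chain-like, and $\mathcal W$ does not have bounded effective cardinality.*

(ii) *The diagrams are polytrees of in-degree at most two, and $\mathcal W$ has unbounded rank.*

(iii) *The diagrams have treewidth at most six, $\mathcal W$ has unbounded cardinality, and some channel in $\mathcal W$ has two distinct rows.*

**Proof.** (i) Some channel has $m_{1/(2k)}(W)\ge2^{k+1}$, so we may take $\gamma=1-1/k$. Use $\lambda=1-2/k$ and the chain-like diagram $\mathcal L(0,0)$. Since $\lambda^{-q}\le2^{20t/k}$, condition (1) holds.

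(ii) Choose a channel of rank greater than $k+1$. Use $\lambda=\gamma/2$ and $\mathcal L(\lceil\log_2q\rceil,0)$. Now $p=1$ and $\kappa^{-h}=t^{O(1)}$, so (1) holds.

(iii) A channel with two distinct rows has rank at least two, and so carries one coordinate. Perform the construction in (ii) with scalars in place of $k$-vectors. Represent each of its state variables by a pair of variables over this channel, one for $z$ and one for $y$.

Add a parentless selector $S^*$, in the manner of [17], with at least $k$ values, all of positive probability. The average of the rows of a channel of cardinality at least $k$ provides such a distribution. Make $S^*$ a parent of every step. When $S^*$ takes its $j$th value, $j\le k$, the steps use the $j$th coordinates of the vectors $v_i$. Otherwise they use zero. Given $S^*$, the two parent pairs of each merge are independent, so (2) becomes

$$E(U|d)=\tfrac12\Big(1-\alpha^2\sum_{j\le k}P(S^*=j)\,v(d)_j^2\Big).$$

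Thus $\epsilon$ needs to shrink only by a factor independent of $t$, and (1) holds. For each pair, form a bag containing the pair, its parents and $S^*$. Do the same for the value node. These bags, arranged as in the polytree, form a tree decomposition, and each has at most seven elements. □

The next result shows that noise alone is insufficient as soon as the graph may grow faster than linearly. The use of subdivision to control growth follows [2, Theorem 19].

**Theorem 2.** *Assume ETH. Let $\omega(R)\ge20R$ and $\omega(R)/R\to\infty$. There is no additive FPTAS for polytrees over erasure channels in which every ball of radius $R\ge1$ has at most $\omega(R)$ nodes, even with parentless binary actions and one value node.*

**Proof.** Let $k=2^h$, $\gamma=1/2$ and $\lambda=1/4$. Choose a constant $s$ such that $\omega(R)\ge10kR$ whenever $4R>s$. The diagram $\mathcal L(h,s)$ satisfies (1), because $p\le5t/k+1$.

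Its state variables and value node form a tree of maximum degree three that is a union of $k$ paths. Vertices of degree three are more than $s$ apart. Map each action to its child and every other node to itself. This map is at most two-to-one, and sends a ball of radius $R$ in the moral graph into a ball of radius $2R$ in the tree.

The latter ball meets each path in at most $4R+1$ vertices, so the former has at most $10kR$ nodes. If $4R\le s$, the latter contains at most one vertex of degree three and is covered by two paths. The bound then improves to $20R$. In both cases it is at most $\omega(R)$. □

Some restriction on policies is also unavoidable, as in the team decision problem [16]. Given a graph on $q$ vertices, let two agents each observe an independent uniform vertex and choose a bit. The utility is $1$ if their vertices and bits agree, $q^{-2}$ if their vertices are adjacent and their bits differ, and $0$ otherwise. Optimal policies coincide and describe a maximum cut, and all expected utilities are multiples of $q^{-4}$. These five-node diagrams have CPTs of rank one, but no additive FPTAS unless P = NP.

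## 4. Policy updating with clustering

We use the propagation of sets of potentials from [14], with clustering as suggested in [12]. The distance between potentials is chosen so that errors are never multiplied by a cardinality. We may assume that $1/\epsilon$ is an integer.

### 4.1. Potentials and their norms

A *table* for $X$ is a nonnegative function $f(x|\pi)$ with scope $F_X$ such that $\sum_xf(x|\pi)\le1$ for every parent configuration $\pi$. CPTs are tables, and so are policies, viewed as indicator functions. Regard each value node as a variable with a single value, and give it the table

$$f_V=1-\beta(1-U_V),\qquad\beta=\epsilon/n^2.$$

A strategy now determines a table $f_X$ for every node. Let $Z(\delta)$ be the sum of $\prod_Xf_X$ over all configurations. For $x_i\in[0,1]$ we have $0\le\prod_i(1-x_i)-1+\sum_ix_i\le(\sum_ix_i)^2/2$. If there are $n_V$ value nodes, this gives

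$$0\le Z(\delta)-\big(1-\beta n_V+\beta E(U|\delta)\big)\le\beta\epsilon/2.\tag{3}$$

It therefore suffices to maximize $Z$ within $\beta\epsilon/2$. This reduction leaves the graph unchanged.

Fix a topological order. Let $\phi$ be a real function of some variables, and let $O$ be a subset of its scope. Define $\|\phi\|_O$ by eliminating the variables of $|\phi|$ from last to first, summing over those in $O$ and maximizing over the others. This is a norm. It follows the usual sum-max rule for influence diagrams, and has a quantum analogue in [7].

**Lemma 2.** *Every table satisfies $\|f_X\|_{\{X\}}\le1$. If $O\cap O'=\emptyset$ and $E\subseteq O$, then*

$$\|\phi\psi\|_{O\cup O'}\le\|\phi\|_O\|\psi\|_{O'},\qquad\Big\|\sum_E\phi\Big\|_{O\setminus E}\le\|\phi\|_O.$$

**Proof.** The first claim holds because $X$ comes after its parents. For the product, regard both functions as having the union of the two scopes; maximizing over a dummy variable has no effect. Then apply, one variable at a time, $\sum uv\le(\sum u)(\max v)$ or $\max uv\le(\max u)(\max v)$, where $u,v\ge0$. For the marginal, use the triangle inequality. Then move each sum over a variable of $E$ outwards to its place in the order, using $\max_y\sum_xu\le\sum_x\max_yu$. □

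The *boundary* $\partial H$ of a node set $H$ consists of the variables that occur both in the family of a node in $H$ and in the family of a node outside $H$. Let $\mathcal E_H$ be the space of real functions with scope $\partial H$, with the norm $\|\cdot\|=\|\cdot\|_{H\cap\partial H}$.

For disjoint $H,J$, and for $\phi\in\mathcal E_H$ and $\psi\in\mathcal E_J$, define

$$\phi*\psi=\sum_E\phi\psi\ \in\mathcal E_{H\cup J},\qquad E=(\partial H\cup\partial J)\setminus\partial(H\cup J).$$

Since every variable occurs in its own family, the set $O=(H\cap\partial H)\cup(J\cap\partial J)$ equals $(H\cup J)\cap(\partial H\cup\partial J)$ and contains $E$. Hence $O\setminus E=(H\cup J)\cap\partial(H\cup J)$, and Lemma 2 gives

$$\|\phi*\psi\|\le\|\phi\|\,\|\psi\|.\tag{4}$$

The *potential* $\phi_H^\delta\in\mathcal E_H$ is the product of the tables of $H$, with the variables outside $\partial H$ summed out. Let $\Phi_H$ be the set of these potentials over all strategies. Distributivity gives $\phi^\delta_{H\cup J}=\phi^\delta_H*\phi^\delta_J$, so every potential has norm at most one. Consequently, for $\phi,\phi'\in\Phi_H$ and $\psi,\psi'\in\Phi_J$,

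$$\|\phi*\psi-\phi'*\psi'\|\le\|\phi-\phi'\|+\|\psi-\psi'\|.\tag{5}$$

**Definition 3.** $N(H,\rho)$ is the least number of sets of diameter at most $\rho$ that cover $\Phi_H$.

We have $N(H,2)=1$ and $N(H,0)\le a^{|H|}$. For disjoint $H,J$, inequality (5) gives

$$N(H\cup J,\rho+\rho')\le N(H,\rho)\,N(J,\rho').\tag{6}$$

We also use the standard volume bound: in a normed space of dimension $r$, a ball of radius $s$ can be covered by at most $(1+2s/s')^r$ balls of radius $s'$.

### 4.2. Variable elimination with clustering

An *elimination tree* is a rooted binary tree whose leaves are the nodes of the LIMID. We identify each of its vertices with the set of leaves below it. Its *order* is the largest boundary size of these sets.

A tree decomposition of width $w$ yields an elimination tree of order at most $w+1$. Assign each node to a bag containing its family, and root the decomposition. At each bag, join one at a time the nodes assigned there and the sets formed at its children. The boundary of every set so formed lies in that bag. For fixed $w$, the decomposition can be found in linear time [1].

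**Algorithm 1** Clustered Multiple Policy Updating (CMPU).

**Require:** A LIMID, an elimination tree and $\epsilon$.

1. Set $\rho_0=\epsilon^2/(2n^3)$. For each leaf $H$, set $\Lambda_H=\Phi_H$.
2. For each internal vertex $H$ with children $H',H''$, in bottom-up order, start with an empty list $\Lambda_H$. Scan all $\phi'*\phi''$ with $\phi'\in\Lambda_{H'}$ and $\phi''\in\Lambda_{H''}$. Add a candidate if its distance from every current member of $\Lambda_H$ exceeds $\rho_0$.
3. Store with each potential a choice of policies that produces it. Return the strategy stored with the largest number in the list at the root.

The following relation between covers and running time is analogous to the one in [8].

**Proposition 1.** *CMPU returns an $\epsilon$-optimal strategy. On elimination trees of bounded order, its running time is polynomial in $|\mathcal L|$, $a$, $\log(1/\epsilon)$ and $\max_HN(H,\rho_0)$, where $H$ ranges over the tree.*

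**Proof.** By (5) and induction, every member of $\Phi_H$ is within $(|H|-1)\rho_0$ of a member of $\Lambda_H$. The potentials at the root are the numbers $Z(\delta)$. Since $n\rho_0=\beta\epsilon/2$, correctness follows from (3).

At an internal vertex, $\Lambda_H$ is a subset of $\Phi_H$ with pairwise distances greater than $\rho_0$. Thus $|\Lambda_H|\le N(H,\rho_0)$. Every product and norm involves boundedly many variables. The entries of all potentials lie in $[0,1]$ and have as a common denominator the product of the denominators in the tables, so their bit lengths are polynomial. □

## 5. Approximation schemes for large cardinalities

It remains to bound the covering numbers. The decompositions below are used only in the analysis; CMPU does not compute them.

### 5.1. Contraction up to bounded rank

**Definition 4.** Let $K\ge1$ and $0<\eta<1$. A table $f$ is *$(K,\eta)$-Doeblin* if $f=\eta f'+(1-\eta)f''$ for tables $f',f''$, and there is a probability distribution $\mu$ with $\eta f'(x|\pi)\le K\mu(x)$ for all $x,\pi$.

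This is a form of the condition of Doeblin that gives quasi-compactness of a Markov operator [19]. Unlike the minorization condition of the same name, it does not imply mixing.

The table of a value node is $(1,\eta)$-Doeblin for every $\eta$. A policy with $s$ values in its range is $(s,\eta)$-Doeblin, with $\mu$ uniform on that range. Here $s\le\log_2a$, since $a\ge\max\{2,s^s\}$. For CPTs we use the random coding argument behind the dependence testing bound [18].

**Lemma 3.** (a) *If $m_\eta(W)\le m$, with $m$ an integer, then $W$ is $(2m+2,\eta/2)$-Doeblin.*

(b) *If $W$ has capacity at most $C$, then it is $(2^{(C+1)/\tau},1-\tau)$-Doeblin for every $0<\tau<1$.*

**Proof.** Let $(K,\eta')$ be the claimed parameters. For distributions $p$ on inputs and $\mu$ on outputs, put

$$e(p,\mu)=\sum_xp(x)\sum_y\min\{W(y|x),K\mu(y)\}.$$

This function is continuous, linear in $p$ and concave in $\mu$. We show that for every $p$ there is a $\mu$ with $e(p,\mu)\ge\eta'$. The minimax theorem then gives one $\mu$ for which every row of $\min\{W,K\mu\}$ has mass at least $\eta'$. Normalizing these rows gives $f'$, and we set $f''=(W-\eta'f')/(1-\eta')$.

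Fix $p$, let $\mu$ be the resulting output distribution, and set $A_x=\{y:W(y|x)>K\mu(y)\}$. Then

$$e(p,\mu)=E_{x\sim p}\big[1-W(A_x|x)+K\mu(A_x)\big].$$

(a) Draw $x_1,\dots,x_K$ independently from $p$. The sets $D_i=A_{x_i}\setminus\bigcup_{j\ne i}A_{x_j}$ are pairwise disjoint. By the union bound and independence, the error $1-W(D_i|x_i)$ has expectation at most $e(p,\mu)$. If $e(p,\mu)\le\eta/2$, some draw has average error at most $\eta/2$. At least $K/2=m+1$ of its errors are then at most $\eta$, contradicting $m_\eta(W)\le m$.

(b) Under the joint distribution of input and output, $i(x,y)=\log_2(W(y|x)/\mu(y))$ has mean at most $C$. Its negative part has mean at most one, because $\log_2u\le u$. Markov's inequality for its positive part gives $P(i>\log_2K)\le\tau$. Hence $e(p,\mu)\ge E[1-W(A_x|x)]\ge1-\tau$. □

Call $J$ a *shell* of $H$ if the two sets are disjoint and $H\cup J$ contains every node within distance four of $H$. The next lemma is the central step. Adding a small shell improves the accuracy of a cover by a constant factor, while multiplying its size by a constant. Arcs may cross the shell in either direction. The final covering argument is the one used to bound dimensions of attractors [11].

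**Lemma 4.** *Suppose that all tables are $(K,\eta)$-Doeblin, and let $J$ be a shell of $H$ with $|J|\le b$. For $0<\tau\le1$, put $\theta=1-\eta^b+2\tau$ and $r=\lceil K^{2b}/\tau^2\rceil$. Then, for every $\rho>0$,*

$$N(H\cup J,\theta\rho)\le a^b(9/\tau)^r\,N(H,\rho).$$

**Proof.** Fix the policies in $J$; there are at most $a^b$ choices. Consider the linear map $T\phi=\phi*\phi_J$ from $\mathcal E_H$ to $\mathcal E_{H\cup J}$. Expand each table of $J$ as $\eta f'_X+(1-\eta)f''_X$, with associated distribution $\mu_X$. Let $T'$ be the term that uses $\eta f'_X$ for every $X\in J$. By (4), each term is its mixture weight times a map of norm at most one. Therefore

$$\|T'\|\le1,\qquad\|T-T'\|\le1-\eta^b.\tag{7}$$

We show that $T'$ is within $\tau$ of a map of rank at most $r$.

Let $H_1$ and $H_2$ be the sets of nodes within distance one and three of $H$, respectively, and let $H_3=H\cup J$. Put

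$$J_1=H_1\setminus H,\qquad J_2=H_2\setminus H_1,\qquad J_3=H_3\setminus H_2,\qquad B_i=\partial H_i.$$

The variables in $B_1$ have distance one or two from $H$. Those in $B_2$ have distance three or four, and those in $B_3$ at least four. In particular, $B_1$ and $B_2$ are disjoint subsets of $J$. Write $B=B_1\cup B_2$.

For $X\in B$, write $\eta f'_X=\mu_Xh_X$ with $0\le h_X\le K$. For $X\in J\setminus B$, put $h_X=\eta f'_X$. Let $p_i=\prod_{X\in J_i}h_X$ for $i=1,2,3$, and let $\mu_i=\prod_{X\in B_i}\mu_X$ for $i=1,2$. Lemma 2 gives

$$\|p_i\|_{J_i\setminus B}\le K^{|J_i|}.\tag{8}$$

Now $T'\phi$ is the sum of $\phi\,p_1\,\mu_1\,p_2\,\mu_2\,p_3$ over the variables of its scope outside $B_3$. These variables are partitioned into $B_1$ and

$$E_1=(H\cap\partial H)\cup(J_1\setminus B),\qquad E_2=J_2\setminus B,\qquad E_3=(B_2\cup J_3)\setminus B_3.$$

By the definition of a boundary, the variables of $E_1$ occur only in $\phi p_1$, whose remaining variables are those of $B_1$. The variables of $E_2$ occur only in $p_2$, whose remaining variables lie in $B$. No variable of $B_1$ occurs in $\mu_2p_3$. Hence $T'=T_3T_2T_1$, where

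$$T_1\phi=\sum_{E_1}\phi p_1,\qquad T_2u=\sum_{B_1}\mu_1\Big(\sum_{E_2}p_2\Big)u,\qquad T_3v=\sum_{E_3}\mu_2vp_3.$$

We view these as maps

$$\mathcal E_H\xrightarrow{\,T_1\,}L^2(\mu_1)\xrightarrow{\,T_2\,}L^2(\mu_2)\xrightarrow{\,T_3\,}\mathcal E_{H_3}.$$

Lemma 2 and (8) give $\max|T_1\phi|\le K^{|J_1|}\|\phi\|$, so $\|T_1\|\le K^{|J_1|}$.

For $T_3$, note that $B_2\cup J_3$ is the disjoint union of $B_2$ and $J_3\setminus B$. Removing $E_3$ from it leaves exactly $H_3\cap B_3$, because $H_2\cap B_3\subseteq B_2$. Thus

$$\|T_3v\|\le\|\mu_2v\|_{B_2}\,\|p_3\|_{J_3\setminus B}\le K^{|J_3|}\|v\|_{L^2(\mu_2)}.$$

Finally, $T_2$ is an integral operator between probability spaces. Its kernel $\sum_{E_2}p_2$ is bounded by $K^{|J_2|}$, again by Lemma 2 and (8). The squares of its singular values therefore sum to at most $K^{2|J_2|}$. Keeping the $r$ largest changes $T_2$ by at most $K^{|J_2|}/\sqrt r$ in operator norm. Composing this truncation with $T_1$ and $T_3$ gives a map $Q$ of rank at most $r$ with $\|T'-Q\|\le K^b/\sqrt r\le\tau$. By (7),

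$$\|Q\|\le2,\qquad\|T-Q\|\le1-\eta^b+\tau.$$

Take a subset of $\Phi_H$ of diameter at most $\rho$. Its image under $Q$ lies in a ball of radius $2\rho$ in a space of dimension at most $r$. By the volume bound, the subset splits into at most $(9/\tau)^r$ parts whose images under $Q$ have diameter at most $\tau\rho$. For $\phi,\phi'$ in one part,

$$\|T\phi-T\phi'\|\le\tau\rho+(1-\eta^b+\tau)\rho=\theta\rho.$$

Apply this to each set in a minimum cover of $\Phi_H$, and to each choice of policies in $J$. □

### 5.2. Diagrams of linear growth

For a node set $H$, define

$$H^{(j)}=\{X\in H:\operatorname{dist}(X,\partial H)\ge5j\},\qquad J^{(j)}=H^{(j)}\setminus H^{(j+1)},$$

where the distance is infinite if there is no path. Thus $H^{(0)}=H$.

Every edge leaving $H$ has an end in $\partial H$. Indeed, both ends lie in some family $F_Y$. The outer end is in $\partial H$ if $Y\in H$, and the inner end is if $Y\notin H$. A path of length at most four that starts in $H^{(j+1)}$ stays at distance at least $5j+1$ from $\partial H$, so it stays in $H^{(j)}$. Hence $J^{(j)}$ is a shell of $H^{(j+1)}$.

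**Theorem 3.** *Fix $g$ and $0<\eta<1$. Consider LIMIDs of growth at most $g$, with at most $a$ policies per action variable, whose CPTs $W$ all satisfy $m_\eta(W)\le m$. CMPU finds an $\epsilon$-optimal strategy in time*

$$|\mathcal L|^{O(1)}\,(n/\epsilon)^{(m+\log_2a)^{O(1)}},$$

*where the hidden constants depend only on $g$ and $\eta$. For fixed $m$ and $a$ it is an additive FPTAS, with no restriction on the cardinalities of the state variables.*

**Proof.** Put $w=49g^2+30g$, and take an elimination tree of order at most $w+1$. By Lemma 3(a), all tables are $(K,\eta')$-Doeblin, with $K=\max\{2m+2,\log_2a\}$ and $\eta'=\eta/2$. Set

$$b=10g(w+1),\qquad\tau=(\eta')^b/4,\qquad\theta=1-(\eta')^b/2,\qquad r=\lceil K^{2b}/\tau^2\rceil.$$

Let $H$ be a vertex of the elimination tree, and let $R\ge1$. The disjoint shells $J^{(0)},\dots,J^{(2R-1)}$ lie within distance $10R$ of $\partial H$. Together they have at most $bR$ nodes, so at least $R$ of them have at most $b$ nodes each.

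Start from $N(H^{(2R)},2)=1$, and add these shells in decreasing order of index. For $R$ of the small shells, apply Lemma 4. For each other shell $J$, apply (6) with $\rho'=0$, which multiplies the size of the cover by at most $a^{|J|}$. We obtain

$$N(H,2\theta^R)\le\big(a^{2b}(9/\tau)^r\big)^R.$$

Some $R=O(\log(n/\epsilon))$ satisfies $2\theta^R\le\rho_0$. Therefore $N(H,\rho_0)\le(n/\epsilon)^{O(K^{2b})}$, and Proposition 1 completes the proof. □

The same argument applies to the neighborhood search studied in [12].

**Corollary 1.** *Fix $g,\eta,m,a$. Given a LIMID as in Theorem 3, a strategy $\delta_0$ and an integer $k$, one can find an $\epsilon$-optimal member of the set of strategies differing from $\delta_0$ in at most $k$ policies. The time is polynomial in $|\mathcal L|$ and $1/\epsilon$, uniformly in $k$.*

**Proof.** At each vertex, keep a separate list for each number $j\le\min\{k,n\}$ of changed policies, and prune only within a list. The induction in Proposition 1 then preserves $j$. Each list at an internal vertex still has at most $N(H,\rho_0)$ members. □

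We can now state the classification.

**Theorem 4.** *Assume ETH. Fix a noise model $\mathcal W$ and $a\ge2$, and consider LIMIDs over $\mathcal W$ with at most $a$ policies per action variable.*

(i) *Chain-like diagrams have an additive FPTAS if and only if $\mathcal W$ has bounded effective cardinality. The same holds for diagrams of growth at most $g$, for each fixed $g\ge5$.*

(ii) *For each fixed $\Delta\ge2$, polytrees with one value node and in-degree at most $\Delta$ have an additive FPTAS if and only if $\mathcal W$ has bounded rank.*

(iii) *Suppose that some channel in $\mathcal W$ has two distinct rows. For each fixed $w\ge6$, diagrams of treewidth at most $w$ have an additive FPTAS if and only if $\mathcal W$ has bounded cardinality.*

*ETH is needed only for the necessity of the conditions.*

**Proof.** Necessity is Theorem 1, and sufficiency in (i) is Theorem 3.

For (ii), keep only the value node and its ancestors. Every remaining variable has exactly one child. Let $H_X$ consist of $X$ and its ancestors. For a state or action variable $X$, the members of $\Phi_{H_X}$ are marginal distributions of $X$. They lie in a space of dimension at most $r$, where $r$ bounds both $a$ and the ranks in $\mathcal W$. For the value node they are scalars. The volume bound gives $N(H_X,\rho)\le(5/\rho)^r$ for $\rho\le1$.

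Build each $H_X$ by joining the sets $H_Y$, $Y\in\mathcal P_X$, one at a time, and then adding $X$. This elimination tree has order at most $\Delta+1$. By (6), its covering numbers at scale $\rho_0$ are at most $(5\Delta/\rho_0)^{\Delta r}$. Proposition 1 applies.

In (iii), the spaces $\mathcal E_H$ in an elimination tree of order at most $w+1$ have bounded dimension. The volume bound and Proposition 1 recover the known scheme [12]. □

### 5.3. Bounded treewidth and bounded capacity

Without a growth bound, bounded capacity does not give an FPTAS under ETH, by Example 1 and Theorem 1(ii). With bounded treewidth and degree it still gives a subexponential algorithm, whose running time we can determine.

**Theorem 5.** *Fix $w,\Delta,a,C$, and write $L=|\mathcal L|/\epsilon$. Consider LIMIDs of treewidth at most $w$ and degree at most $\Delta$, with at most $a$ policies per action variable and CPTs of capacity at most $C$. CMPU finds an $\epsilon$-optimal strategy in time*

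$$\exp\big(L^{O(1/\log\log L)}\big).$$

*Under ETH, no algorithm achieves time $\exp(L^{o(1/\log\log L)})$, even on polytrees with $w=a=C=2$ and $\Delta=4$.*

**Proof.** For the upper bound, we decompose the graph in the manner of a tree-partition [4]. Fix an elimination tree of order at most $w+1$. Call a node set $H$ *narrow* if $|\partial H|\le2w+2$. For such a set, $J=J^{(0)}$ is a shell of $H'=H^{(1)}$, and $|J|\le b:=(2w+2)(\Delta+1)^4$. We claim that $H'$ is a disjoint union of at most $s$ narrow sets, for a constant $s\ge2$ depending only on $w$ and $\Delta$.

Since $\partial H'\subseteq\partial H\cup\bigcup_{X\in J}F_X$, only boundedly many nodes have a family that meets $\partial H'$. Mark these nodes, and let $\ell$ be their number. If $\ell=0$, then $H'$ is narrow.

Otherwise, group the vertices of the elimination tree that contain a marked node according to the set of marked nodes they contain. There are at most $2\ell-1$ groups. Each is a path in the tree, from a smallest set $P'$ to a largest set $P$. The sets $P\setminus P'$ partition the unmarked nodes, and

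$$\partial\big(H'\cap(P\setminus P')\big)\subseteq\partial H'\cup\partial P\cup\partial P'.$$

The term $\partial H'$ can be dropped, because it meets no family of an unmarked node. Each set $H'\cap(P\setminus P')$ is therefore narrow. The marked nodes of $H'$ are narrow singletons, which proves the claim.

Let $N^*(\rho)$ be the maximum of $N(H,\rho)$ over narrow sets. By Lemma 3(b), all tables are $(K,1-\tau)$-Doeblin with $K=2^{O(1/\tau)}$. In Lemma 4 we then have $\theta\le(b+2)\tau$. Together with (6), this gives

$$N^*\big((b+2)s\tau\rho\big)\le M\,N^*(\rho)^s,\qquad\log M=2^{O(1/\tau)}.$$

Iterating from $N^*(2)=1$ yields

$$\log N^*\big(2((b+2)s\tau)^R\big)\le s^R\log M.$$

For large $L$, take $\tau=(\log L)^{-1/2}$. Since $\rho_0\ge1/(2L^3)$, some $R=O(\log L/\log\log L)$ reaches scale $\rho_0$. Thus $\log N^*(\rho_0)\le L^{O(1/\log\log L)}$, and Proposition 1 applies.

For the lower bound, take an instance of Max Cut on $q=2^h$ vertices, padding if necessary. Form a complete binary tree of state variables of height $h$, directed towards its root. Leaf $i$ has a parentless binary action $D_i$ as its parent. The values of a state variable are the sets of at most two pairs in $\{1,\dots,q\}\times\{0,1\}$. There are at most $4q^2$ such sets.

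Put $p=1/(2h+2)$. Independently, each state variable *transmits* with probability $p$, and takes the value $\emptyset$ otherwise. A transmitting leaf takes the value $\{(i,D_i)\}$. Any other transmitting variable takes the union of the values of its parents, or $\emptyset$ if this union has more than two elements. For every input distribution, the output of each CPT has entropy at most $1+p\log_2(4q^2)=2$. All capacities are therefore at most two.

For $i\ne j$, let $\pi_{ij}$ be the probability that the indices at the root are exactly $i$ and $j$. It does not depend on the strategy, and can be computed by propagating marginals. The event occurs if all variables on the two paths to the root transmit and their other state parents do not. Hence

$$\pi_{ij}\ge p^{2h+2}(1-p)^{2h}\ge\pi_0:=p^{4h+2}.$$

Give the root value $\{(i,0),(j,1)\}$ utility $\pi_0/\pi_{ij}$ whenever $ij$ is an edge, and give all other values utility zero. The expected utility of a strategy is $\pi_0$ times the size of its cut. Thus $\epsilon=\pi_0/2$ yields a maximum cut.

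The diagram has size polynomial in $q$, so $\log L=\Theta(\log q\,\log\log q)$. An algorithm with the stated running time would solve Max Cut in time $\exp(q^{o(1)})$. Since Max Cut is NP-hard, this contradicts ETH. □

## 6. Conclusion

For additive approximation with boundedly many policies per action variable, the role of cardinality depends on the shape of the diagram. Under ETH, the assumption of Mauá and Cozman is necessary for general diagrams of bounded treewidth over any noise model that lets a variable depend on its parents. On diagrams of linear growth, it can be replaced by a bound on the number of messages that a variable conveys reliably, and no weaker condition on the noise model suffices. One clustering algorithm attains all the positive results without being given any noise parameter.

The exponents in our upper bounds are large, and we have not evaluated the algorithm experimentally. Finding the best exponent in terms of $m$ and $\eta$ remains open, as does the corresponding classification for relative error.
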